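\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,parskip}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\pis}{\pi^{\star}}
\newcommand{\ps}{\mathrm{ps}}
\newcommand{\cps}{\mathrm{cps}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\cip}{\stackrel{p}{\rightarrow}}
\newcommand{\cid}{\stackrel{d}{\rightarrow}}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\Cov}{Cov}

\title{Fixed-Size Active Inference by Tilting: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional Poisson Sampling (CPS) labels units with unequal probabilities while spending an exact budget.
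Skalnes and Oberst recently proved that prediction-powered Z-estimators are asymptotically normal under both CPS and Poisson Sampling (PS), and found the two limiting covariances.
Their proof imports H\'ajek's central limit theorem for CPS and a general design--model limit theorem.
We give a short proof that needs neither.
The key fact is that the log-odds of the inclusion probabilities equal the natural parameters of the design, up to a common shift and an error of at most $1/\sum_i \pi_i(1-\pi_i)$.
Since an exponential tilt of a CPS design is another CPS design, this fact already determines the limiting moment generating function.
One calculation covers both designs, and it uses only textbook tools.
It also proves more: second moments replace fourth moments, the Jacobian need not be Lipschitz, and the limiting covariance may be singular.
\end{abstract}

\section{Introduction}

Labels cost money, and predictions are nearly free.
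\textit{Active statistical inference} exploits the difference by predicting every label, buying a few true ones, and using those to correct the predictions \citep{zrnic2024}.
The units to label are usually chosen by independent coin flips, a design called Poisson Sampling (PS), so the final bill is random.
Conditioning the coins on the number of heads fixes the bill and gives Conditional Poisson Sampling (CPS).

\citet{skalnes2026} show that, asymptotically, this conditioning never hurts.
Their main theorem says that the resulting Z-estimators are asymptotically normal under either design, with an explicit covariance that is no larger under CPS.

The obstacle to a simple proof is that \textit{conditioned coins are dependent}.
Skalnes and Oberst handle the dependence by citing the central limit theorem (CLT) of \citet{hajek1964}.
They then pass to Z-estimators through a theorem of \citet{rubin2005}, which is centered at a random finite-population parameter.
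Checking its conditions takes two uniform laws of large numbers and a chain of perturbation bounds.

We remove the obstacle with exponential tilting.
The derivative of a log moment generating function is a mean under a tilted law.
For a weighted sum of sampling indicators, that mean involves only first-order inclusion probabilities, and the tilted law is still a CPS design.
So it is enough to know how inclusion probabilities respond to the parameters of the design.
Comparing two units at a time answers this question (Lemma~\ref{lem:odds}), and the CLT follows together with its variance (Lemma~\ref{lem:clt}).
A contraction argument at the true parameter then gives the full theorem (Theorem~\ref{thm:main}).

\section{Related Work}

The CLT for CPS, also called rejective sampling, is due to \citet{hajek1964}; \citet{berger1998} gives the form used by \citet{skalnes2026}.
The functional limit theorems of \citet{boistard2017} and \citet{han2021} take such a CLT as an input.
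The classical route to limit theorems for conditioned sums is Fourier inversion \citep{erdos1959,holst1979}.
A recent route for CPS is the geometry of polynomials: \citet{sinai2026} build on work of Michelen and Sahasrabudhe to prove design-based normality of difference-type M-estimators under strongly Rayleigh designs.
That class is much wider than ours.
We use the exponential form of CPS to avoid both routes.

On the inclusion-probability side, \citet{hajek1964} showed that the inclusion probabilities of CPS approach the suitably normalized coin probabilities.
\citet{arratia2005} and \citet{boistard2012} obtain refinements from local limit and Edgeworth expansions, and \citet{ruetz2022} give a non-asymptotic bound on the ratio of the two.
Lemma~\ref{lem:odds}(b) is a non-asymptotic version of H\'ajek's relation, and its ingredients are known.
The exponential form is studied by \citet{chen1994}, and the two-unit identity \eqref{eq:swap} rearranges a formula for joint inclusion probabilities \citep{aires1999}.
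The covariance structure in Lemma~\ref{lem:odds}(a) is also standard; see \citet{cesari2026}.

The remaining techniques are borrowed as well.
Proving a CLT by computing a tilted mean and integrating is the method of \citet{johansson1998} for random matrices, and \citet{bertail2019} use exponential tilting to derive tail bounds for CPS.
Combining two sources of randomness by conditioning is standard in two-phase sampling \citep{rubin2005,chen2007}, and our contraction step is the inverse-function argument for estimating equations \citep{foutz1977}.
To our knowledge, what is new is the elementary bound in Lemma~\ref{lem:odds}(b) and the derivation of the CLT from it.

\section{Two Designs in One Formula}

A population has $N$ units, and a sample is a vector $\bm s\in\{0,1\}^N$ marking the units to be labeled.
Write $\logit p:=\log(p/(1-p))$.
If coin $i$ lands heads with probability $p_i\in(0,1)$ and $\lambda_i:=\logit p_i$, both designs take the following form.

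\begin{definition}[PS and CPS in Exponential Form]\label{def:design}
The design with parameter $\bm\lambda\in\R^N$ draws $\bm s\in\mathcal S$ with probability proportional to $\exp(\sum_i\lambda_is_i)$.
For PS, $\mathcal S=\{0,1\}^N$.
For CPS of size $n\in\{1,\dots,N-1\}$, $\mathcal S=\{\bm s\in\{0,1\}^N:\sum_is_i=n\}$.
We write $\E_d$ for expectation under the design, and
\[
\pi_i:=\E_d[s_i]\in(0,1),\qquad v_i:=\pi_i(1-\pi_i),\qquad d:=\sum_iv_i .
\]
\end{definition}

Throughout, $\bm\pi$ denotes the \textit{exact} inclusion probabilities.
As in \citet{skalnes2026}, the analyst chooses $\bm\pi$, and $\bm\lambda$ is calibrated to it \citep{chen1994}.

The population consists of the first $N$ terms of an i.i.d.\ sequence $(X_i,Y_i)$.
We write $\E_m$ for expectation under this model, and ``a.s.''\ refers to the model.
Given the population, $\bm s$ is drawn by PS or CPS under the conditions of \citet[Assumption~3]{skalnes2026}.

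\begin{assumption}[Design Assumptions]\label{as:design}
The vector $\bm\pi=\bm\pi^{(N)}$ is a measurable function of $X_1,\dots,X_N$, and the deterministic integer budgets $n=n_N$ satisfy $n/N\to r\in(0,1)$.
There are $\gamma\in(0,1/2)$ and a measurable function $\pis$ with values in $[\gamma,1-\gamma]$ such that, a.s.,
\textup{(a)} for all large $N$, $\sum_i\pi_i=n$ and every $\pi_i$ lies in $[\gamma,1-\gamma]$, and
\textup{(b)} $\frac1N\sum_i(\pi_i-\pis(X_i))^2\to0$.
\end{assumption}

\section{The Case for Tilting: Theoretical Results}

Section~\ref{sec:mean} treats a fixed population, which is where the dependence matters.
Section~\ref{sec:z} adds model randomness and states the main theorem.
All proofs are in Appendix~\ref{app:proofs}.

\subsection{Mean Estimation}\label{sec:mean}

Under PS, $\logit\pi_i=\lambda_i$.
Our first lemma says that conditioning on the sample size moves all the log-odds by nearly the same amount.

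\begin{lemma}[Covariances and Log-Odds Under (C)PS]\label{lem:odds}
For every design in Definition~\ref{def:design}, there is a number $b$, equal to $0$ under PS, such that for all $i$,
\[
\textup{(a)}\quad\sum_j|\Cov(s_i,s_j)|\le2v_i,
\qquad\qquad
\textup{(b)}\quad|\logit\pi_i-\lambda_i-b|\le\frac1d .
\]
\end{lemma}

The error of a Horvitz--Thompson mean $\frac1N\sum_is_iw_i/\pi_i$ has the form $\sum_ia_i(s_i-\pi_i)$, with coefficients $a_i$ that are fixed under the design.
For real $a_i$ and positive weights $\bm u$, define
\begin{equation}\label{eq:V}
V_{\ps}(\bm u):=\sum_iu_ia_i^2,
\qquad
V_{\cps}(\bm u):=\min_{\kappa\in\R}\sum_iu_i(a_i-\kappa)^2
=\sum_iu_ia_i^2-\frac{(\sum_iu_ia_i)^2}{\sum_iu_i}.
\end{equation}
We use $\bullet\in\{\ps,\cps\}$ for the type of design.

\begin{lemma}[Design CLT Under (C)PS]\label{lem:clt}
Consider a sequence of designs of type $\bullet$ and coefficient vectors $\bm a\in\R^N$.
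If $\alpha:=\max_i|a_i|\to0$ and $V_\bullet(\bm v)\to\sigma^2\in[0,\infty)$, then
\[
T:=\sum_ia_i(s_i-\pi_i)\cid\Nor(0,\sigma^2).
\]
\end{lemma}

The case $\sigma=0$ is a law of large numbers, and we use it as one.
The lemma places no bounds on $\bm\pi$, so a truncation recovers the CLT that Skalnes and Oberst import.
We record this for comparison; the main theorem does not depend on it.

\begin{corollary}[H\'ajek's CLT]\label{cor:hajek}
Consider a sequence of CPS designs and real values $w_i$.
Let $z_i:=w_i-\pi_i\sum_jw_j(1-\pi_j)/d$ and $S^2:=\sum_iz_i^2(1-\pi_i)/\pi_i$, and suppose $S>0$.
If
\[
\frac1{S^2}\sum_iz_i^2\,\frac{1-\pi_i}{\pi_i}\,\mathbf 1\{|z_i|>\epsilon\pi_iS\}\to0\qquad\text{for every }\epsilon>0,
\]
then $S^{-1}\sum_i(s_i/\pi_i-1)w_i\cid\Nor(0,1)$.
\end{corollary}

\subsection{Z-Estimation}\label{sec:z}

Let $g_\theta(x,y)\in\R^\ell$ be a measurable estimating function, and let the target $\theta_0\in\R^\ell$ be a zero of $G(\theta):=\E_m[g_\theta(X,Y)]$.
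Given a fixed measurable predictor $f$, put $w_\theta(x,y):=g_\theta(x,y)-g_\theta(x,f(x))$.
The prediction-powered estimate of $G$ can be written in two ways:
\begin{align}
\hat G_N(\theta)
&:=\frac1N\sum_i\Big[\frac{s_i}{\pi_i}\,g_\theta(X_i,Y_i)+\Big(1-\frac{s_i}{\pi_i}\Big)g_\theta(X_i,f(X_i))\Big]\label{eq:G1}\\
&\phantom{:}=\frac1N\sum_ig_\theta(X_i,Y_i)+\sum_i\frac{w_\theta(X_i,Y_i)}{N\pi_i}\,(s_i-\pi_i).\label{eq:G2}
\end{align}
Norms are Euclidean for vectors and operator norms for matrices.

\begin{assumption}[Model Assumptions]\label{as:model}
On a closed ball $B$ of positive radius around $\theta_0$, the map $\theta\mapsto g_\theta(x,y)$ is continuously differentiable for every $(x,y)$.
For both $\tilde Y=Y$ and $\tilde Y=f(X)$,
\[
\E_m\|g_{\theta_0}(X,\tilde Y)\|^2<\infty,
\qquad
\E_m\sup_{\theta\in B}\|\nabla g_\theta(X,\tilde Y)\|<\infty .
\]
The matrix $J:=\nabla G(\theta_0)$, which equals $\E_m[\nabla g_{\theta_0}(X,Y)]$ by dominated convergence, is invertible.
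\end{assumption}

These conditions follow from those of \citet[Assumption~2]{skalnes2026}.
Indeed, take $B$ in the interior of their neighborhood of $\theta_0$.
Their Lipschitz constant $M(x,y)$ bounds $\|\nabla g_\theta(x,y)\|$ on $B$, and they assume fourth moments of $M$ and $g_{\theta_0}$ for both choices of $\tilde Y$.

\begin{theorem}[Asymptotic Normality of Z-Estimation with (C)PS]\label{thm:main}
Let Assumptions~\ref{as:design} and~\ref{as:model} hold.
With probability tending to one, $\hat G_N$ has exactly one zero within distance $N^{-1/4}$ of $\theta_0$.
Let $\hat\theta_N$ be any estimator that equals this zero with probability tending to one.
Then, under the joint law of the population and the sample,
\[
\sqrt n\,(\hat\theta_N-\theta_0)\cid\Nor\big(0,\;J^{-1}(r\,\Sigma_{\infty,\bullet}+r\,\Sigma_m)J^{-\top}\big).
\]
Here $\Sigma_m:=\E_m[g_{\theta_0}(X,Y)g_{\theta_0}(X,Y)^\top]$ and, with $w^\star:=w_{\theta_0}(X,Y)$ and $\pis:=\pis(X)$,
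\begin{gather*}
\Sigma_{\infty,\ps}:=\E_m\Big[w^\star w^{\star\top}\frac{1-\pis}{\pis}\Big],
\qquad
\Sigma_{\infty,\cps}:=\E_m\Big[(w^\star-\pis\beta)(w^\star-\pis\beta)^\top\frac{1-\pis}{\pis}\Big],\\
\beta:=\frac{\E_m[w^\star(1-\pis)]}{\E_m[\pis(1-\pis)]}.
\end{gather*}
\end{theorem}

Skalnes and Oberst define $\hat\theta_N$ as the unique zero of $\hat G_N$, which must then be the zero above.
So Theorem~\ref{thm:main} contains their main result (their Theorem~1, stated formally as their Theorem~3).
Multiplying out the definition of $\Sigma_{\infty,\cps}$ gives their comparison of the designs,
\begin{equation}\label{eq:gap}
\Sigma_{\infty,\cps}=\Sigma_{\infty,\ps}-\E_m[\pis(1-\pis)]\,\beta\beta^\top\preceq\Sigma_{\infty,\ps}.
\end{equation}

\subsection{Discussion}

Table~\ref{tab:compare} shows what replaces each part of the original argument.
The main saving is that the dependence is handled with means and covariances of single indicators.
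We never estimate the probability of the conditioning event, and the centering is at the exact $\pi_i$ from the start.
The second saving comes from expanding at $\theta_0$.
The finite-population root $\theta_N$, which solves $\sum_ig_\theta(X_i,Y_i)=0$, never appears, so we need not assume that it exists, is unique, or is consistent.
We also drop the fourth moments, the Lipschitz condition on $\nabla g_\theta$, and the positive definiteness of $\Sigma_{\infty,\bullet}$.

\begin{table}[h]
\centering
\small
\begin{tabular}{lll}
\toprule
Task & \citet{skalnes2026} & This paper\\
\midrule
Negative correlation & \citet{branden2012} & Counting monomials\\
CLT under CPS & \citet{hajek1964}, \citet{berger1998} & Lemmas~\ref{lem:odds} and~\ref{lem:clt}\\
CLT under PS & Lindeberg--Feller & The same two lemmas\\
Limiting covariance & Perturbation bounds in $\theta_N$, $\bm\pi$, $\beta$ & One truncation\\
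Jacobian & Two uniform laws of large numbers & Lemma~\ref{lem:clt}, Markov's inequality\\
Passing to $\hat\theta_N$ & \citet{rubin2005} & Conditioning, contraction\\
\bottomrule
\end{tabular}
\caption{The two proofs, task by task. Every step in the last column is carried out in Appendix~\ref{app:proofs}.}
\label{tab:compare}
\end{table}

\section{Conclusion}

Tilting a PS design moves each log-odds by the amount of its tilt.
Tilting a CPS design does nearly the same, followed by a common shift that restores the budget.
That shift centers the coefficients in \eqref{eq:V}, and the centering is the whole variance advantage of CPS.
Asymptotic normality and the benefit of a fixed sample size thus come from the same calculation.

\begin{thebibliography}{99}

\bibitem[Aires(1999)]{aires1999}
N.~Aires. Algorithms to find exact inclusion probabilities for conditional Poisson sampling and Pareto $\pi$ps sampling designs. \textit{Methodol. Comput. Appl. Probab.}, 1:457--469, 1999.

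\bibitem[Arratia et~al.(2005)]{arratia2005}
R.~Arratia, L.~Goldstein, and B.~Langholz. Local central limit theorems, the high-order correlations of rejective sampling and logistic likelihood asymptotics. \textit{Ann. Statist.}, 33:871--914, 2005.

\bibitem[Berger(1998)]{berger1998}
Y.~G. Berger. Rate of convergence to normal distribution for the Horvitz--Thompson estimator. \textit{J. Statist. Plann. Inference}, 67:209--226, 1998.

\bibitem[Bertail and Cl\'emen\c{c}on(2019)]{bertail2019}
P.~Bertail and S.~Cl\'emen\c{c}on. Bernstein-type exponential inequalities in survey sampling: Conditional Poisson sampling schemes. \textit{Bernoulli}, 25:3527--3554, 2019.

\bibitem[Boistard et~al.(2012)]{boistard2012}
H.~Boistard, H.~P. Lopuha\"a, and A.~Ruiz-Gazen. Approximation of rejective sampling inclusion probabilities and application to high order correlations. \textit{Electron. J. Stat.}, 6:1967--1983, 2012.

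\bibitem[Boistard et~al.(2017)]{boistard2017}
H.~Boistard, H.~P. Lopuha\"a, and A.~Ruiz-Gazen. Functional central limit theorems for single-stage sampling designs. \textit{Ann. Statist.}, 45:1728--1758, 2017.

\bibitem[Br\"and\'en and Jonasson(2012)]{branden2012}
P.~Br\"and\'en and J.~Jonasson. Negative dependence in sampling. \textit{Scand. J. Stat.}, 39:830--838, 2012.

\bibitem[Cesari and Colomboni(2026)]{cesari2026}
T.~Cesari and R.~Colomboni. Sharp normalized covariance bounds and constant-stretch correlated sampling on the hypersimplex. arXiv:2607.13990, 2026.

\bibitem[Chen and Rao(2007)]{chen2007}
J.~Chen and J.~N.~K. Rao. Asymptotic normality under two-phase sampling designs. \textit{Statist. Sinica}, 17:1047--1064, 2007.

\bibitem[Chen et~al.(1994)]{chen1994}
X.-H. Chen, A.~P. Dempster, and J.~S. Liu. Weighted finite population sampling to maximize entropy. \textit{Biometrika}, 81:457--469, 1994.

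\bibitem[Curtiss(1942)]{curtiss1942}
J.~H. Curtiss. A note on the theory of moment generating functions. \textit{Ann. Math. Statist.}, 13:430--433, 1942.

\bibitem[Erd\H{o}s and R\'enyi(1959)]{erdos1959}
P.~Erd\H{o}s and A.~R\'enyi. On the central limit theorem for samples from a finite population. \textit{Publ. Math. Inst. Hungar. Acad. Sci.}, 4:49--61, 1959.

\bibitem[Foutz(1977)]{foutz1977}
R.~V. Foutz. On the unique consistent solution to the likelihood equations. \textit{J. Amer. Statist. Assoc.}, 72:147--148, 1977.

\bibitem[H\'ajek(1964)]{hajek1964}
J.~H\'ajek. Asymptotic theory of rejective sampling with varying probabilities from a finite population. \textit{Ann. Math. Statist.}, 35:1491--1523, 1964.

\bibitem[Han and Wellner(2021)]{han2021}
Q.~Han and J.~A. Wellner. Complex sampling designs: Uniform limit theorems and applications. \textit{Ann. Statist.}, 49:459--485, 2021. Corrections: arXiv:2612.17738.

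\bibitem[Holst(1979)]{holst1979}
L.~Holst. Two conditional limit theorems with applications. \textit{Ann. Statist.}, 7:551--557, 1979.

\bibitem[Johansson(1998)]{johansson1998}
K.~Johansson. On fluctuations of eigenvalues of random Hermitian matrices. \textit{Duke Math. J.}, 91:151--204, 1998.

\bibitem[Rubin-Bleuer and Schiopu~Kratina(2005)]{rubin2005}
S.~Rubin-Bleuer and I.~Schiopu~Kratina. On the two-phase framework for joint model and design-based inference. \textit{Ann. Statist.}, 33:2789--2810, 2005.

\bibitem[Ruetz and Schnass(2022)]{ruetz2022}
S.~Ruetz and K.~Schnass. Bounds for matrices of inclusion probabilities in rejective sampling. arXiv:2212.09391, 2022.

\bibitem[Sinai et~al.(2026)]{sinai2026}
A.~Sinai, L.~Lei, X.~Luo, and W.~Zheng. How to fit predictive models for design-based inference under complex sampling. arXiv:2612.29917, 2026.

\bibitem[Skalnes and Oberst(2026)]{skalnes2026}
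E.~Skalnes and M.~Oberst. Fixed-size active statistical inference. arXiv:2610.27389, 2026.

\bibitem[Zrnic and Cand\`es(2024)]{zrnic2024}
T.~Zrnic and E.~J. Cand\`es. Active statistical inference. In \textit{International Conference on Machine Learning}, 2024.

\end{thebibliography}

\appendix

\section{The Case for Tilting: Proofs}\label{app:proofs}

\subsection{Proof Strategy}

We prove Lemma~\ref{lem:odds} from the joint law of two indicators, and Lemma~\ref{lem:clt} by applying Lemma~\ref{lem:odds} before and after a tilt.
For Theorem~\ref{thm:main}, we apply Lemma~\ref{lem:clt} to $\hat G_N(\theta_0)$ and to $\nabla\hat G_N(\theta_0)$, and then solve the estimating equation.

Beyond calculus and basic facts about convergence, we use the strong law of large numbers (SLLN) and the CLT for i.i.d.\ variables, the contraction mapping theorem, and the continuity theorems for characteristic and moment generating functions.
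The last of these is used in the following form: if $\E[e^{tT_N}]\to e^{\sigma^2t^2/2}$ for every real $t$, then $T_N\cid\Nor(0,\sigma^2)$ \citep{curtiss1942}.

\subsection{Design Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:odds}]
Under PS the indicators are independent and $\logit\pi_i=\lambda_i$, so both claims hold.
Consider CPS.
For $i\ne j$, put $c_{ij}:=-\Cov(s_i,s_j)$ and $P_{xy}:=P(s_i=x,\,s_j=y)$.
Let $Z_k$ be the $k$th elementary symmetric polynomial in the variables $e^{\lambda_l}$, $l\notin\{i,j\}$, with $Z_k=0$ unless $0\le k\le N-2$.
Then
\begin{equation}\label{eq:pair}
(P_{11},P_{10},P_{01},P_{00})\ \propto\ \big(e^{\lambda_i+\lambda_j}Z_{n-2},\ e^{\lambda_i}Z_{n-1},\ e^{\lambda_j}Z_{n-1},\ Z_n\big),
\qquad Z_{n-1}>0.
\end{equation}

\textit{(a)}
We have Newton's inequality $Z_{n-2}Z_n\le Z_{n-1}^2$.
Indeed, a monomial in either product has an even number $2k$ of variables with exponent one, and its coefficient is $\binom{2k}{k-1}$ on the left and $\binom{2k}{k}$ on the right.
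Hence $c_{ij}=P_{10}P_{01}-P_{11}P_{00}\ge0$.
The sample size is constant, so $\Cov(s_i,\sum_js_j)=0$, which reads
\begin{equation}\label{eq:row}
\sum_{j\ne i}c_{ij}=v_i .
\end{equation}
Adding the diagonal term $v_i$ proves (a).

\textit{(b)}
By \eqref{eq:pair} and the definition of $c_{ij}$,
\begin{equation}\label{eq:swap}
e^{\lambda_i-\lambda_j}=\frac{P_{10}}{P_{01}}=\frac{\pi_i(1-\pi_j)+c_{ij}}{\pi_j(1-\pi_i)+c_{ij}} .
\end{equation}
Put $\delta_i:=\logit\pi_i-\lambda_i$ and take logarithms:
\[
\delta_j-\delta_i=\log\Big(1+\frac{c_{ij}}{\pi_i(1-\pi_j)}\Big)-\log\Big(1+\frac{c_{ij}}{\pi_j(1-\pi_i)}\Big).
\]
Both denominators are at least $v_iv_j$, so both logarithms lie in $[0,\,c_{ij}/(v_iv_j)]$.
Thus $|\delta_i-\delta_j|\le c_{ij}/(v_iv_j)$.
With $b:=\sum_jv_j\delta_j/d$, equation \eqref{eq:row} gives
\[
|\delta_i-b|\le\frac1d\sum_{j\ne i}v_j|\delta_i-\delta_j|\le\frac1{d\,v_i}\sum_{j\ne i}c_{ij}=\frac1d.\qedhere
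\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clt}]
Let $K(t):=\log\E_d[e^{tT}]$.
We show that $K'(t)\to\sigma^2t$ and integrate.

\textit{Step 1: Tilt the Design.}
Reweighting the design by $e^{tT-K(t)}$ gives the design of the same type, on the same set $\mathcal S$, with parameter $\bm\lambda+t\bm a$.
Denote its quantities by $\pi_i(t)$, $v_i(t)$, $d(t)$, and $\Cov_t$.
Differentiating finite sums,
\[
K'(t)=\sum_ia_i\big(\pi_i(t)-\pi_i\big),
\qquad
\pi_i'(t)=\sum_ja_j\Cov_t(s_i,s_j).
\]
By Lemma~\ref{lem:odds}(a), $|v_i'(t)|\le|\pi_i'(t)|\le2\alpha v_i(t)$, so $\log v_i(t)$ is $2\alpha$-Lipschitz.
Fix $t$ and put $\rho:=e^{2\alpha|t|}$.
Then
\begin{equation}\label{eq:stable}
v_i/\rho\le v_i(\tau)\le\rho\,v_i\qquad\text{whenever }|\tau|\le|t|.
\end{equation}

\textit{Step 2: Track the Inclusion Probabilities.}
The derivative of $\logit p$ is $1/(p(1-p))$, and every number between $\pi_i$ and $\pi_i(t)$ equals $\pi_i(\tau)$ for some $\tau$ between $0$ and $t$.
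So the mean value theorem gives weights $u_i=v_i(\tau_i)$, with $|\tau_i|\le|t|$, for which
\begin{equation}\label{eq:response}
\pi_i(t)-\pi_i=u_i\big(\logit\pi_i(t)-\logit\pi_i\big)=u_i\,(ta_i+b+\epsilon_i).
\end{equation}
The second equality is Lemma~\ref{lem:odds}(b), applied at $t$ and at $0$.
Here $b$ is the difference of the two shifts, so $b=0$ under PS, and $|\epsilon_i|\le1/d+1/d(t)\le2\rho/d$ by \eqref{eq:stable}.

\textit{Step 3: Cancel the Shift.}
Put $\bar a:=0$ under PS and $\bar a:=\sum_iu_ia_i/\sum_iu_i$ under CPS.
In both cases, $b\sum_iu_i(a_i-\bar a)=0$ and $\sum_iu_i(a_i-\bar a)a_i=V_\bullet(\bm u)$.
Therefore
\begin{align*}
K'(t)&=\sum_i(a_i-\bar a)\big(\pi_i(t)-\pi_i\big)
\tag{under CPS, $\sum_i\pi_i(t)=n=\sum_i\pi_i$}\\
&=t\,V_\bullet(\bm u)+\sum_iu_i(a_i-\bar a)\epsilon_i .
\tag{by \eqref{eq:response}}
\end{align*}
The last sum is at most $\rho d\cdot2\alpha\cdot2\rho/d=4\alpha\rho^2$ in absolute value.
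By its definition in \eqref{eq:V}, $V_\bullet$ is nondecreasing in each weight and homogeneous of degree one.
So \eqref{eq:stable} gives $V_\bullet(\bm v)/\rho\le V_\bullet(\bm u)\le\rho V_\bullet(\bm v)$, and
\[
\big|K'(t)-t\,V_\bullet(\bm v)\big|\le|t|\,(\rho-1)\,V_\bullet(\bm v)+4\alpha\rho^2 .
\]
Since $\alpha\to0$ and $V_\bullet(\bm v)\to\sigma^2$, we get $K'(t)\to\sigma^2t$ uniformly on bounded intervals.
As $K(0)=0$, it follows that $\E_d[e^{tT}]\to e^{\sigma^2t^2/2}$ for every $t$.
\end{proof}

\subsection{Main Result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Unless stated otherwise, $\E$, $\cip$, and $\cid$ refer to the joint law.

\textit{Step 0: Two Facts About Averages.}
Let $\xi_i=\xi(X_i,Y_i)$ be real and integrable, and let $h$ be Lipschitz on $[\gamma,1-\gamma]$.
Then, a.s.,
\begin{equation}\label{eq:avg}
\frac1N\max_{i\le N}|\xi_i|\to0,
\qquad
\frac1N\sum_i\xi_i\,h(\pi_i)\to\E_m[\xi(X,Y)\,h(\pis)].
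\end{equation}
The first limit holds because the SLLN forces $\xi_N/N\to0$.
The second is the SLLN once $\pi_i$ is replaced by $\pis(X_i)$.
For any $R>0$ and all large $N$, this replacement changes the average by at most
\[
\frac{R\,\mathrm{Lip}(h)}N\sum_i|\pi_i-\pis(X_i)|+\frac{2\sup|h|}N\sum_i|\xi_i|\,\mathbf 1\{|\xi_i|>R\}.
\]
The first term tends to $0$ by Assumption~\ref{as:design}(b) and Cauchy--Schwarz.
The second converges by the SLLN, and its limit tends to $0$ as $R\to\infty$ through the integers.

\textit{Step 1: The Estimating Equation at $\theta_0$.}
Fix $\zeta\in\R^\ell$ and write $W_i:=\zeta^\top w_{\theta_0}(X_i,Y_i)$.
By \eqref{eq:G2}, $\sqrt N\,\zeta^\top\hat G_N(\theta_0)=U+T$, where
\[
U:=\frac1{\sqrt N}\sum_i\zeta^\top g_{\theta_0}(X_i,Y_i),
\qquad
T:=\sum_ia_i(s_i-\pi_i),
\qquad
a_i:=\frac{W_i}{\sqrt N\,\pi_i}.
\]
For these coefficients,
\[
V_{\ps}(\bm v)=\frac1N\sum_iW_i^2\,\frac{1-\pi_i}{\pi_i},
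\qquad
V_{\cps}(\bm v)=V_{\ps}(\bm v)-\frac{\big(\frac1N\sum_iW_i(1-\pi_i)\big)^2}{\frac1N\sum_i\pi_i(1-\pi_i)} .
\]
Apply \eqref{eq:avg} with $\xi_i=W_i^2$, $W_i$, and $1$, and compare with the identity in \eqref{eq:gap}.
This gives $\max_i|a_i|\to0$ and $V_\bullet(\bm v)\to\zeta^\top\Sigma_{\infty,\bullet}\zeta$ a.s.
By Lemma~\ref{lem:clt}, $\E_d[e^{\iu T}]\to\phi:=\exp(-\zeta^\top\Sigma_{\infty,\bullet}\zeta/2)$ a.s.
Since $U$ depends only on the population,
\[
\big|\E[e^{\iu(U+T)}]-\phi\,\E_m[e^{\iu U}]\big|\le\E_m\big|\E_d[e^{\iu T}]-\phi\big|\to0 .
\tag{bounded convergence}
\]
As $G(\theta_0)=0$, the i.i.d.\ CLT gives $\E_m[e^{\iu U}]\to\exp(-\zeta^\top\Sigma_m\zeta/2)$.
Since $\zeta$ was arbitrary,
\begin{equation}\label{eq:score}
\sqrt N\,\hat G_N(\theta_0)\cid\Nor(0,\;\Sigma_{\infty,\bullet}+\Sigma_m).
\end{equation}

\textit{Step 2: The Jacobian Near $\theta_0$.}
Differentiate \eqref{eq:G2} at $\theta_0$.
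The first term tends to $J$ by the SLLN.
Each entry of the second term is $\sum_ia_i(s_i-\pi_i)$ with $a_i=\xi_i/(N\pi_i)$, where $\xi_i$ is an entry of $\nabla w_{\theta_0}(X_i,Y_i)$ and so is integrable.
By \eqref{eq:avg} and the SLLN, a.s.\ $\alpha=\max_i|a_i|\to0$ and $V_\bullet(\bm v)\le\alpha\sum_i|a_i|\to0$.
By Lemma~\ref{lem:clt} with $\sigma=0$, the entry tends to $0$ in design probability a.s., and hence in joint probability by bounded convergence.
Thus $\nabla\hat G_N(\theta_0)\cip J$.

Let $B_N$ be the closed ball of radius $N^{-1/4}$ around $\theta_0$, with $N$ large enough that $B_N\subseteq B$.
Put $D_N(x,y):=\sup_{\theta\in B_N}\|\nabla g_\theta(x,y)-\nabla g_{\theta_0}(x,y)\|$.
With probability tending to one, $\min_i\pi_i\ge\gamma$, and then \eqref{eq:G1} gives
\[
\sup_{\theta\in B_N}\|\nabla\hat G_N(\theta)-\nabla\hat G_N(\theta_0)\|
\le\frac1{\gamma N}\sum_i\big[D_N(X_i,Y_i)+D_N(X_i,f(X_i))\big].
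\]
By continuity, $D_N\to0$ pointwise, so the mean of the right side tends to $0$ by Assumption~\ref{as:model} and dominated convergence.
Markov's inequality now yields
\begin{equation}\label{eq:jac}
\eta_N:=\sup_{\theta\in B_N}\|I-J^{-1}\nabla\hat G_N(\theta)\|\cip0 .
\end{equation}

\textit{Step 3: Solving the Equation.}
The zeros of $\hat G_N$ are the fixed points of $\Phi(\theta):=\theta-J^{-1}\hat G_N(\theta)$, which is $\eta_N$-Lipschitz on $B_N$.
Put $\Delta_N:=\Phi(\theta_0)-\theta_0=-J^{-1}\hat G_N(\theta_0)$, which is $O_P(N^{-1/2})$ by \eqref{eq:score}.
By this and \eqref{eq:jac}, with probability tending to one, $\eta_N\le\frac12$ and $\|\Delta_N\|\le\frac12N^{-1/4}$.
On that event, $\Phi$ is a contraction of $B_N$ into itself, so it has exactly one fixed point there.
This proves the first claim.

When $\hat\theta_N$ is this fixed point,
\[
\|\hat\theta_N-\theta_0-\Delta_N\|=\|\Phi(\hat\theta_N)-\Phi(\theta_0)\|\le\eta_N\|\hat\theta_N-\theta_0\| .
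\]
Since $\eta_N\le\frac12$, this gives $\|\hat\theta_N-\theta_0\|\le2\|\Delta_N\|$, so the right side is at most $2\eta_N\|\Delta_N\|=o_P(N^{-1/2})$.
Hence
\[
\sqrt n\,(\hat\theta_N-\theta_0)=-\sqrt{n/N}\;J^{-1}\sqrt N\,\hat G_N(\theta_0)+o_P(1),
\]
and the theorem follows from \eqref{eq:score}, $n/N\to r$, and Slutsky's lemma.
\end{proof}

\subsection{Proof of the Corollary}

\begin{proof}[Proof of Corollary~\ref{cor:hajek}]
Put $a_i:=z_i/(\pi_iS)$, so that $\sum_iv_ia_i=0$ and $\sum_iv_ia_i^2=1$.
Because $\sum_i(s_i-\pi_i)=0$, the statistic in the corollary equals $\sum_ia_i(s_i-\pi_i)$.
By hypothesis, we can let $\epsilon_N\to0$ slowly enough that
\[
q_N:=\sum_iv_ia_i^2\,\mathbf 1\{|a_i|>\epsilon_N\}\to0 .
\]
Split $a_i=a_i'+a_i''$, where $a_i':=a_i\mathbf 1\{|a_i|\le\epsilon_N\}$.
By $|a_i''a_j''|\le\frac12\big((a_i'')^2+(a_j'')^2\big)$ and Lemma~\ref{lem:odds}(a), the centered sum $\sum_ia_i''(s_i-\pi_i)$ has variance at most $2q_N\to0$.
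By Cauchy--Schwarz, $(\sum_iv_ia_i')^2=(\sum_iv_ia_i'')^2\le d\,q_N$, so for the coefficients $\bm a'$ we have $1-2q_N\le V_{\cps}(\bm v)\le1$.
Lemma~\ref{lem:clt} gives $\sum_ia_i'(s_i-\pi_i)\cid\Nor(0,1)$, and Slutsky's lemma finishes the proof.
\end{proof}

\end{document}
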